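# Heteroscedastic Regression When the Noise Model Is Only an Upper Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the heteroscedastic model of Chaudhuri, Jain and Natarajan, the label of a Gaussian instance $x\in\mathbb R^d$ has standard deviation exactly $|\langle f^*,x\rangle|$. The known fast rates use this equality to learn $f^*$ from residuals. We ask what happens when $|\langle f^*,x\rangle|$ only bounds the noise, which is otherwise arbitrary with conditional mean zero. Then $f^*$ is not identifiable.

We determine the minimax squared error from $n$ labels up to constants. In units of $\|f^*\|^2$, it is $1/n+d^2/n^2$ for bounded noise, $1/n+(d^2/n^2)\log(n/d)$ for sub-Gaussian noise, and $1/n+(d/n)^{2-2/q}$ under $q$ moments. One passive estimator attains all these rates for $q>2$, and no active learner improves on them. Queries instead help computationally. Under a lattice assumption, efficient pool-based learners cannot beat $d^{1-o(1)}/n$. A learner that constructs its own queries nearly attains the minimax rate in quasi-polynomial time.

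## 1. Introduction

Chaudhuri et al. (2017) study labels $y=\langle\beta^*,x\rangle+g\langle f^*,x\rangle$, where $x$ and $g$ are standard Gaussian and both vectors are unknown. In units of $\|f^*\|^2$, least squares has squared error $d/n$. Their active learner estimates $f^*$, requests labels near the hyperplane orthogonal to it, and reaches $1/n+d^2/n^2$. Baby et al. (2023) later obtained this rate passively and in polynomial time, up to polylogarithmic factors, with a nearly matching lower bound.

The model was proposed as a counterpart of the Tsybakov condition in classification. That condition is one-sided: it limits the noise and allows it to be smaller in any way. The regression model prescribes the noise level exactly, and both algorithms depend on this.

We study the one-sided version. The noise may now vanish on many hyperplanes. It may also appear to vanish on a hyperplane where rare outliers, absent from the sample, carry much of the conditional mean. Fitting the labels near such a hyperplane gives a wrong answer.

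Table 1 lists the minimax rates. With $f^*$ known, every row has error $O(1/n+d^2/n^2)$ passively and $O(1/n)$ with queries. So the cost of not knowing $f^*$ is governed by the tails of the noise.

| Condition on $g$ | Minimax rate, passive or active |
|---|---|
| bounded | $\frac1n+\frac{d^2}{n^2}$ |
| sub-Gaussian | $\frac1n+\frac{d^2}{n^2}\log\frac nd$ |
| $q$ moments, $q\ge2$ | $\frac1n+(\frac dn)^{2-2/q}$ |

*Table 1.* Squared error divided by $\|f^*\|^2$, up to constants, when $f^*$ is unknown and the law of $g$ may depend on $x$.

Our estimator never identifies $f^*$. If few directions are compatible with the data, it enumerates them. If many are, their hyperplanes together cover a large set, on which the noise must be small. This yields a short list of lines, one of which passes near $\beta^*$.

Other work on unknown variances assumes either an exact variance function (Weltz et al., 2023) or symmetric errors independent of the instances (Compton and Schramm, 2026). Neither assumption holds here.

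Several ingredients have precedents. Lemma 2 is a second-moment argument in the spirit of Marstrand's (1954) projection theorem. Lemma 6 is a variant of the overlap bound of Rawal and Zhivotovskiy (2026), which builds on Aden-Ali et al. (2024). Lower bounds from rare labels are standard for heavy tails (Devroye et al., 2016; Tajdini et al., 2026). Our query algorithm follows the pattern of Goldreich and Levin (1989).

## 2. Problem Setup and Preliminaries

Let $\Psi:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous, with $\Psi(0)=0$. For every $x\in\mathbb R^d$, the label satisfies
$$y=\langle\beta^*,x\rangle+\eta,\qquad \eta=g\langle f^*,x\rangle,\qquad \mathbb E[g\mid x]=0,\qquad \mathbb E[\Psi(|g|)\mid x]\le1. \tag{1}$$
The law of $g$ may depend on $x$ in any measurable way. Define
$$M(\varepsilon)=\max\{s:\Psi(s)\le1/\varepsilon\},\qquad \mathcal R(n,d)=\frac1n+\frac{d^2}{n^2}M(d/n)^2 .$$
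We normalize $\Psi$ so that $M(1)=1$. For upper bounds we also assume $s^q\le\kappa(1+\Psi(s))$ for some $q>2$ and $\kappa<\infty$.

The rows of Table 1 correspond to $\Psi(s)=\infty\cdot\mathbf 1\{s>1\}$, $\Psi(s)=(e^{s^2}-1)/(e-1)$ and $\Psi(s)=s^q$. At $q=2$, least squares supplies the upper bound.

By convexity, $\varepsilon M(\varepsilon)$ is nondecreasing, and $\Psi(s)\ge s/(\varepsilon M(\varepsilon))$ for $s>M(\varepsilon)$. Writing $a=\langle f^*,x\rangle$ and $M=M(\varepsilon)$, we get
$$\mathbb P(|\eta|>M|a|\mid x)\le\varepsilon,\qquad \mathbb E\big[|\eta|\mathbf 1\{|\eta|>M|a|\}\mid x\big]\le\varepsilon M|a|. \tag{2}$$

We compare three kinds of learner, each allowed $n$ labels.

- A *passive* learner sees independent instances from $\mathcal N(0,I_d)$.
- A *pool-based* learner adaptively labels $n$ distinct members of a pool of $m$ such instances.
- A *query* learner adaptively chooses arbitrary points and gets fresh noise each time. It can simulate the other two.

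**Notation.** Put $\sigma=\|f^*\|$ and $u^*=f^*/\sigma$. We take $\sigma>0$, since otherwise our estimators are exact. For unit vectors, $\rho(u,v)$ is the sine of the angle between them, which is a metric on directions. A slab is $S(u,t)=\{x:|\langle u,x\rangle|\le t\}$. Let $H_\tau(s)=\min(s^2,\tau|s|)$.

Fix $c_0=10^{-5}$, $A=40/c_0$ and $J=5/c_0$. A routine given $n$ samples splits them into blocks of size $N=\lfloor n/(J+3)\rfloor$. Set
$$D=d+\lceil\log n\rceil,\qquad \varepsilon=D/N,\qquad M=M(\varepsilon).$$
Constants used by the algorithms are absolute. Other constants $C$, and those hidden in $\lesssim$, may depend on $\Psi$. The upper bounds assume $n\ge Cd$, so $n$ is large and $\varepsilon$ is small.

## 3. Basic Idea: Regression on a Low-Noise Set

Suppose we have a direction $w$ with $\rho(w,u^*)\le\theta$, and a set $G\subseteq S(w,6\theta)$ on which the noise is small. Large outliers can still occur in the part of $G$ where $|a|$ is large. Algorithm 1 therefore searches for a slab that excludes them.

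> **Algorithm 1: Line from a low-noise set**
>
> **Input:** $w,\theta,G$ and one block of samples.
> 1. For unit vectors $u,u'$ within $\rho$-distance $\theta$ of $w$, and $v\in\mathbb R^d$, let
> $$\Gamma(b,u)=\max_{u',v}\Big|\frac1N\sum_i(y_i-\langle b,x_i\rangle)\,\mathbf 1\{x_i\in G\cap S(u,A\theta)\cap S(u',A\theta),\ \langle v,x_i\rangle>0\}\Big|.$$
> 2. Let $(\hat b,\hat u)$ minimize $\Gamma$.
>
> **Output:** the line $\hat b+\mathbb Rw$.

**Lemma 1.** *There is an absolute constant $C_1\ge1$ with the following property. Let $\rho(w,u^*)\le\theta$ and $C_1\varepsilon\le\theta\le1$. Let $G\subseteq S(w,6\theta)$ be a fixed set with $\mathbb P(G)\ge c_0\theta$. Suppose that, for some $\tau>0$ and $B\ge1$,*
$$\mathbb E\big[H_\tau(\eta)\,\mathbf 1\{x\in G\cap S(u^*,A\theta)\}\big]\le B\varepsilon\tau^2. \tag{3}$$
*Then, with probability at least $0.99$, the output line passes within $CB\varepsilon\tau/\theta$ of $\beta^*$.*

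**Remark 1.** If $f^*$ is known, take $w=u^*$, $\theta=C_1\varepsilon$, $G=S(w,6\theta)$ and $\tau=\sigma\theta$. A variance bound gives (3). Fitting the last coordinate by least squares then gives squared error $O(\sigma^2(1/n+d^2/n^2))$. With queries, $d-1$ noiseless labels orthogonal to $f^*$ remove the second term.

## 4. Unknown Noise Direction: Algorithms and Guarantees

### 4.1. A Short List of Lines

Many separated hyperplanes pass close to a constant fraction of a slab, at all scales simultaneously.

**Lemma 2.** *Let $\theta\le1$. Let $u_1,\dots,u_K$ be unit vectors with $\rho(u_j,w)\le\theta$ and $\rho(u_j,u_l)\ge\theta/4$ for $j\ne l$. Then the set*
$$\Big\{x\in S(w,6\theta):\ \#\{j:|\langle u_j,x\rangle|\le6\theta s\}\ge sK/88\ \text{ for all }s\in[1/K,1]\Big\} \tag{4}$$
*has Gaussian measure at least $2c_0\theta$.*

Given a scale $\lambda$, define the *violation set* of a vector $b$ and a unit vector $u$ by
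$$V(b,u)=\{(x,y):|y-\langle b,x\rangle|>\lambda|\langle u,x\rangle|\}.$$
The pair $(b,u)$ *survives* a block if at most $4D$ points of the block lie in $V(b,u)$.

For $\theta=1,\frac12,\frac14,\dots$, fix a maximal $\theta/2$-separated set of directions $\mathcal N_\theta$. A *node* is a pair $(w,\theta)$ with $w\in\mathcal N_\theta$.

The *packing* of a node in a block is built greedily from that block alone. We keep adding surviving pairs whose directions are within $\theta$ of $w$ and at least $\theta/4$ from all earlier ones. We stop when no pair can be added, or when there are $K=n$ pairs. A packing with $K$ pairs is *full*.

> **Algorithm 2: List of lines**
>
> **Input:** $n$ passive samples.
> 1. Compute the least squares estimate $b_0$ on one block. Put any line through $b_0$ on the list.
> 2. On a second block, compute $\hat\sigma=\max_i|y_i-\langle b_0,x_i\rangle|$.
> 3. Reserve $J$ blocks for packings and the last block for Algorithm 1.
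> 4. For each $\lambda=2^j\hat\sigma$ with $j\in\mathbb Z$ and $|j|\le2\log_2n+1$, process any one node with $\theta=1$. To process $(w,\theta)$:
>    - (a) If $\theta<2C_1\varepsilon$, list the output of Algorithm 1 with $G=S(w,6\theta)$.
>    - (b) Otherwise, if all $J$ packings are full, let $G_1,\dots,G_J$ be their sets (4). Let $G$ consist of the points in at least two of these sets, and list the output of Algorithm 1.
>    - (c) Otherwise, take a packing that is not full. For each of its directions, let $w'$ be the nearest point of $\mathcal N_{\theta/2}$, and process $(w',\theta/2)$.
>
> **Output:** the list.

**Lemma 3.** *Algorithm 2 outputs at most $\exp(C_2\log^2n)$ lines, where $C_2$ is absolute. With probability at least $0.95$, one of them passes within $C\sigma\varepsilon M$ of $\beta^*$.*

Case (b) is the main step. Suppose two labels drawn at the same $x\in G_i$ differ by about $s\lambda\theta$. Then a fraction of order $s$ of packing $i$ is violated by one label or the other. For two packings, simultaneous violations therefore have frequency of order $s^2$. Violation sets from independent blocks overlap in measure $O(\varepsilon)$, so this bounds a truncated variance of the noise on $G$. Appendix B.3 has the proof.

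### 4.2. Choosing a Point from the List

Direct validation would cost $\log^2n/n$. We avoid the logarithms by validating in a slab where the noise is moderately small.

> **Algorithm 3: Selection**
>
> **Input:** a list of lines and $n$ fresh passive samples.
> 1. Compute least squares $b_0$ on one block. Write $r=y-\langle b_0,x\rangle$ and $t=\log^{-4}n$.
> 2. On a second block, find a unit vector $\hat u$ minimizing $\sum_ir_i^2\mathbf 1\{x_i\in S(\hat u,t)\}$. Let $W=S(\hat u,t)$, and let $\Pi$ project onto $\hat u^\perp$.
> 3. For each pair of listed lines $\ell,\ell'$, possibly equal, choose an orthonormal basis of the span of $\Pi(\ell-\ell')$. It has at most three vectors. Let $\mathcal B$ be the union of these bases.
> 4. On a third block, for each $v\in\mathcal B$, compute a median-of-means estimate $\mu_v$ of $\mathbb E[r\langle v,x\rangle\mathbf 1_W]/\mathbb P(W)$, using $\lceil C\log^2n\rceil$ groups. Let $\mu$ be the average of $r\langle\hat u,x\rangle$ on this block.
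> 5. Let $\hat p$ minimize $\max_{v\in\mathcal B}|\langle p-b_0,v\rangle-\mu_v|$ over points $p$ on the listed lines.
>
> **Output:** $\hat\beta=\Pi\hat p+(\langle b_0,\hat u\rangle+\mu)\hat u$.

**Lemma 4.** *Suppose a fixed list has at most $\exp(C_2\log^2n)$ lines, and one passes within $\Delta$ of $\beta^*$. With probability at least $0.95$, Algorithm 3 gives $\|\hat\beta-\beta^*\|^2\lesssim\Delta^2+\sigma^2(1/n+\varepsilon^2)$.*

**Theorem 1 (Passive Regression).** *Let $n\ge Cd$. Run Algorithms 2 and 3 on the two halves of a passive sample. For every instance of (1), with probability at least $0.9$,*
$$\|\hat\beta-\beta^*\|^2\le C\|f^*\|^2\,\mathcal R(n,d).$$
*The estimator uses no knowledge of $f^*$, $\|f^*\|$ or $\Psi$.*

**Remark 2.** The exact Gaussian model belongs to the sub-Gaussian class after doubling $f^*$. There, at constant confidence, Theorem 1 reduces the polylogarithmic factors of Baby et al. (2023) to one factor $\log(n/d)$ on the second term. Their algorithm runs in polynomial time, whereas ours is exponential in $d$.

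## 5. Active Regression

Choosing the instances does not improve the rate.

**Theorem 2 (Lower Bound for All Learners).** *There is an absolute $c>0$ with the following property. For every $n\ge d$ and every query learner, some instance of (1) with $\|f^*\|\le1$ has*
$$\mathbb P\big(\|\hat\beta-\beta^*\|^2\ge c\,\mathcal R(n,d)\big)\ge1/4 .$$
*This holds even if $g$ is independent of $x$ and its law is known.*

It does change the computational cost. In the *continuous learning with errors* problem (CLWE), one receives pairs $(x,z)$ with $x\sim\mathcal N(0,I_k)$ and $z\in[-\frac12,\frac12)$. The task is to distinguish two cases.

- *Null:* $z$ is uniform and independent of $x$.
- *Planted:* $z=\sqrt k\langle u,x\rangle+e \bmod 1$, for a hidden random unit vector $u$ and independent $e\sim\mathcal N(0,\nu^2)$.

For every inverse-polynomial $\nu$, Bruna et al. (2021) give a quantum polynomial-time reduction to CLWE from approximating worst-case lattice problems within polynomial factors.

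**Theorem 3 (Hardness for Pools).** *Fix $\alpha\in(0,1)$, and let $d\le n\le m$ be polynomially bounded in $d$. Suppose that, for all large $d$, a pool-based learner achieves*
$$\|\hat\beta-\beta^*\|^2\le\|f^*\|^2d^{1-\alpha}/n$$
*with probability $0.9$ on every instance with $|g|\le1$. Then CLWE with inverse-polynomial $\nu$ can be solved with constant advantage in polynomial time, plus one call to the learner in dimension $\lceil k^{2/\alpha}\rceil$.*

A query learner avoids this barrier by working in subspaces of small dimension.

> **Algorithm 4: Regression with queries**
>
> **Input:** label budget $n$.
> 1. Let $k=\lceil C\log^2n\rceil$ and $T=\lceil C\log n\rceil$. If $d\le k$, return the estimator of Theorem 1.
> 2. Draw a uniformly random orthonormal basis $e_1,\dots,e_d$. Let $E=\operatorname{span}(e_1,\dots,e_k)$.
> 3. Query each of $e_1,\dots,e_k$ exactly $\lfloor n/2k\rfloor$ times. Average to obtain an estimate $\hat\beta_E$ of the projection $P_E\beta^*$.
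> 4. For each $j>k$, let $E_j=E+\mathbb Re_j$. Repeat $T$ times:
>    - Run Algorithm 2 on $\lfloor n/(2dT)\rfloor$ standard Gaussian points of $E_j$, in a fresh random orthonormal basis of $E_j$.
>    - Find the point $p$ on its lines minimizing $\|P_Ep-\hat\beta_E\|$, and record $\langle p,e_j\rangle$.
> 5. Let $\hat\beta_j$ be the median of the $T$ records for $j$.
>
> **Output:** $\hat\beta=\hat\beta_E+\sum_{j>k}\hat\beta_je_j$.

**Theorem 4 (Regression with Queries).** *Let $n\ge Cd\log^3n$. Algorithm 4 makes at most $n$ non-adaptive queries and uses $\exp(\operatorname{polylog}n)$ real-number operations, counting root finding as an operation. With probability at least $0.9$,*
$$\|\hat\beta-\beta^*\|^2\le C\|f^*\|^2\,\mathcal R(n,d)\log^8n .$$

**Remark 3.** Take bounded noise and $n=d^2$. Assume the lattice problems above have no quasi-polynomial quantum algorithms. Then, among quasi-polynomial learners, queries reduce the worst-case squared error by a factor $d^{1-o(1)}$ compared with any polynomial-size pool.

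## 6. Conclusions and Future Work

Fast rates for heteroscedastic regression do not require the noise direction to be identifiable. Under a one-sided condition, the tails determine the minimax rate, and the benefit of queries is computational.

Several questions remain. Theorem 2 uses skewed noise, so it does not give the active rate when the noise is known to be symmetric. Our upper bounds use Gaussian instances and a single direction $f^*$. We also do not know whether Theorem 4 can be achieved in polynomial time.

## A. Technical Lemmas

Every class of sets used below consists of Boolean combinations of boundedly many halfspaces in $\mathbb R^d$ or $\mathbb R^{d+1}$. Each therefore has VC dimension $O(d)$.

We also use the standard least squares bound. We have $\mathbb E\|N^{-1}\sum_i\eta_ix_i\|^2\lesssim\sigma^2d/N$, and the sample covariance is at least $I/4$ with probability $1-e^{-cN}$. Hence, with probability $0.99$,
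$$\|b_0-\beta^*\|^2\lesssim\sigma^2\varepsilon. \tag{5}$$

**Lemma 5.** *Let $(x_i,\xi_i)$, $i\le N$, be i.i.d., and let $\mathcal A$ have VC dimension $O(d)$. For every $\tau>0$,*
$$\mathbb E\sup_{Q\in\mathcal A}\Big|\frac1N\sum_i\xi_i\mathbf 1_Q(x_i)-\mathbb E\,\xi\mathbf 1_Q(x)\Big|\lesssim\sqrt{\varepsilon\,\mathbb E[\xi^2;|\xi|\le\tau]}+\mathbb E[|\xi|;|\xi|>\tau].$$

*Proof.* Split $\xi$ at $\tau$. For the bounded part $\xi'$, consider the class $\{\xi'\mathbf 1_Q\}$ with envelope $|\xi'|$. Its uniform entropy at relative radius $s$ is $O(d\log(e/s))$, so the maximal inequality gives the first term (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). The triangle inequality handles the remainder. ∎

The next lemma adapts the moment bound of Rawal and Zhivotovskiy (2026) to allow a few sample errors and coupled test points.

**Lemma 6.** *Let $\mathcal A$ have VC dimension at most $D_1$, where $D_1\ge1$. Let $V,V'\in\mathcal A$ be chosen from two independent samples of size $N$ from $P$. Suppose each set contains at most $D_1$ points of its own sample. Let $(z,z')$ be independent of the samples, with both marginals $P$. For every integer $r\ge1$, with probability at least $1-e^{-r}$,*
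$$\mathbb P(z\in V,\ z'\in V'\mid V,V')\le C(D_1+r)/N .$$

*Proof.* We use the relative VC inequality (Boucheron et al., 2005, Section 5). For $k$ samples and $v\ge1$, with probability $1-e^{-v}$, every $Q\in\mathcal A$ satisfies
$$P(Q)\le2\hat P(Q)+C\big(D_1\log(e+k/D_1)+v\big)/k .$$
Fix a set $R$ and put $m_R=NP(R)$. With probability at least $1-3e^{-v}$,
$$NP(V\cap R)\le C\big(D_1\log(e+m_R/D_1)+v\big). \tag{6}$$
This is trivial if $m_R\le8v$. Otherwise the number of sample points in $R$ lies in $[m_R/2,2m_R]$ with probability $1-2e^{-v}$, and we apply the VC inequality to $P(\cdot\mid R)$.

Let $F$ be an event of probability $t>0$ concerning the first sample. Put $\pi(z)=\mathbb P(z\in V\mid F)$ and $D_2=D_1+\log(1/t)$. Take $R=\{\pi\ge\alpha\}$ for $\alpha\in(0,1]$. Integrating the tail bound (6) conditionally on $F$ gives
$$\alpha m_R\le N\,\mathbb E[P(V\cap R)\mid F]\le CD_2\log(e+m_R/D_2).$$
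Hence $m_R\le CD_2\alpha^{-5/4}$. Integrating over $\alpha$ gives, for every $p\ge3/2$,
$$\mathbb E\,\pi(z)^p\le\frac{C(D_1+\log(1/t))}N\le\frac{C(D_1+2r)}N\,t^{-1/(2r)} . \tag{7}$$

Now draw independent copies $(z_j,z_j')$, $j\le r$. Let $t_j$ be the probability over the first sample that $z_1,\dots,z_j\in V$, with $t_0=1$. Define $t'_j$ in the same way from $V'$ and the $z_j'$. By (7),
$$\mathbb E\,t_j^p\le\frac{C(D_1+2r)}N\,\mathbb E\,t_{j-1}^{p-1/(2r)} .$$
Apply this $r$ times, starting from $p=2$. The exponent stays at least $3/2$, so $\mathbb Et_r^2\le(C(D_1+2r)/N)^r$. The same bound holds for $t_r'$.

The $r$-th moment of the overlap in the statement is $\mathbb E\,t_rt_r'$. The Cauchy–Schwarz and Markov inequalities finish the proof. ∎

## B. Proofs

### B.1. Proof of Lemma 1

Let $\xi=\eta\mathbf 1\{x\in G\cap S(u^*,A\theta)\}$, which has conditional mean zero. Put
$$Z=\Gamma(\beta^*,u^*)=\max_{u,v}\Big|\frac1N\sum_i\xi_i\mathbf 1\{x_i\in S(u,A\theta),\ \langle v,x_i\rangle>0\}\Big|.$$
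Lemma 5 and (3) give $\mathbb EZ\lesssim B\varepsilon\tau$.

Let $h=\beta^*-\hat b$ and $Q=G\cap S(\hat u,A\theta)\cap S(u^*,A\theta)$. By minimality, $\Gamma(\hat b,\hat u)\le Z$. Take $u'=u^*$ and $v=\pm h$, and subtract the noise sums, each of which is at most $Z$ in absolute value. This gives
$$\frac1N\sum_i|\langle h,x_i\rangle|\mathbf 1_Q(x_i)\le4Z. \tag{8}$$

Let $h_\perp$ be the component of $h$ orthogonal to $w$. The slab $S(w,6\theta)$ has measure at most $5\theta$. Conditioning on it leaves the coordinates orthogonal to $w$ standard Gaussian. Thus, for fixed $h$ and $u$ with $\rho(u,w)\le\theta$:

- the part of the slab outside $S(u,A\theta)$ has measure at most $5\theta\,\mathbb P(|\mathcal N(0,1)|>A-6)\le c_0\theta/8$;
- the part where $|\langle h,x\rangle|<\|h_\perp\|/A$ has measure at most $5\theta/A=c_0\theta/8$.

So $Q\cap\{|\langle h,x\rangle|\ge\|h_\perp\|/A\}$ has measure at least $c_0\theta/2$, whatever $h$ and $\hat u$ are.

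Apply Lemma 5 with $\xi=\mathbf 1_G$ and $\tau=1$. With probability $0.995$, all such sets have empirical measure at least $c_0\theta/2-C\sqrt{\varepsilon\theta}$. This is at least $c_0\theta/4$ if $C_1$ is large. Then (8) gives $\|h_\perp\|\lesssim Z/\theta$, and Markov's inequality for $Z$ completes the proof. ∎

### B.2. Proof of Lemma 2

Let $x_1,x_2$ be independent standard Gaussian vectors. For each fixed $\phi$, the vector $x(\phi)=x_1\cos\phi+x_2\sin\phi$ is standard Gaussian. For a unit vector $u$, write
$$|\langle u,x(\phi)\rangle|=R_u|\sin(\phi-\phi_u)|,\qquad\phi_u\in\mathbb R/\pi\mathbb Z .$$
This function of $\phi$ is $R_u$-Lipschitz, and $\mathbb P(R_u>r)=e^{-r^2/2}$. The angle $\phi_u$ depends only on the components of $x_1,x_2$ along $u$. Hence, for a unit vector $v$,
$$|\langle v,x(\phi_u)\rangle|\ \text{ is distributed as }\ \rho(u,v)\,|\mathcal N(0,1)|. \tag{9}$$

Write $\phi_j=\phi_{u_j}$ and $\delta=\theta/K$. Call $j$ *regular* if $R_{u_j}\le3$ and $|\langle w,x(\phi_j)\rangle|\le3\theta$. By (9), each $j$ is irregular with probability at most $0.015$.

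If $j\ne l$ are regular and their angles are within $2\delta$, then $|\langle u_l,x(\phi_j)\rangle|\le6\delta$. By (9), this has probability at most $24/K$.

Markov's inequality now shows that the following hold together with probability at least $1-0.03-0.13-0.25>1/2$:

1. At least $K/2$ indices are regular.
2. $R_w\in[1/2,3]$.
3. At most $100K$ ordered pairs of regular indices, including equal ones, have angles within $2\delta$.

Fix such an outcome. Every regular angle satisfies $|\sin(\phi_j-\phi_w)|\le6\theta$, so it lies within $10\theta$ of $\phi_w$.

Call a regular $j$ *sparse* if, for some $s\in(0,1]$, the closed arc of radius $s\theta$ about $\phi_j$ contains fewer than $sK/88$ regular angles. Choose one such arc for each sparse index. A minimal subfamily with the same union covers each point at most twice, so its total length is at most $44\theta$. Its values of $s$ therefore sum to at most $22$. Hence at most $K/4$ indices are sparse, and at least $K/4$ regular indices are not.

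Let $F$ be the sum of the indicators of the arcs of radius $\delta$ about the regular, non-sparse angles. Then $\int F\ge\theta/2$, and property 3 gives $\int F^2\le200\theta$. By Cauchy–Schwarz, $\{F>0\}$ has length at least $\theta/800$.

Suppose $F(\phi)>0$. Then $|\langle w,x(\phi)\rangle|\le3\theta+3\delta\le6\theta$. For every $s\in[1/K,1]$, at least $sK/88$ regular angles lie within $s\theta+\delta\le2s\theta$ of $\phi$. Each of these has $|\langle u_l,x(\phi)\rangle|\le6\theta s$. So $x(\phi)$ belongs to (4).

Averaging over $\phi$ shows that (4) has measure at least $\theta/(1600\pi)\ge2c_0\theta$. ∎

### B.3. Proof of Lemma 3

There are $O(\log n)$ values of $\lambda$. Each recursion has depth at most $\log_2n$ and branching at most $n$. This proves the size bound.

**Step 1: the scale.** Assume (5), and put $h=\beta^*-b_0$ and $r=\eta+\langle h,x\rangle$. Since $\mathbb E\hat\sigma^2\lesssim N\sigma^2$, we have $\hat\sigma\le n\sigma$ with probability $1-O(1/n)$. With probability at least $1-(1-\varepsilon)^N\ge1-e^{-D}$, the set $U=\{|r|>\hat\sigma\}$ has measure at most $\varepsilon$.

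On these events, use $|\langle h,x\rangle|\le\mathbb E[|r|\mid x]$ and (2), and split according to $U$:
$$c\|h\|\le\mathbb E\big[|\langle h,x\rangle|;S(u^*,1)\big]\le\mathbb E\big[|r|;S(u^*,1)\big]\le\hat\sigma+2\varepsilon M\sigma+\sqrt\varepsilon\,\|h\|.$$
Thus $\|h\|\lesssim\hat\sigma+\varepsilon M\sigma$. If $\hat\sigma\le\varepsilon\sigma$, the line through $b_0$ proves the lemma.

Otherwise $M\sigma/\hat\sigma\in[1/n,n^2]$, because $1\le M\le1/\varepsilon\le n$. So some tested $\lambda$ lies in $[M\sigma,2M\sigma]$. Condition on the first two blocks and fix this $\lambda$.

**Step 2: a node near $u^*$.** By (2) and a Chernoff bound, $(\beta^*,u^*)$ survives all $J$ blocks with probability at least $1-Je^{-D}$.

Call a node *near* if $\rho(w,u^*)\le\theta$. The root is near. Suppose a near node falls in case (c). The chosen packing cannot be extended, so it contains a direction within $\theta/4$ of $u^*$. Rounding to $\mathcal N_{\theta/2}$ moves this direction by at most $\theta/4$, so some child is near.

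Hence the recursion reaches a near node $(w,\theta)$ in case (a) or (b), with $\theta\ge C_1\varepsilon$. This node and its set $G$ are independent of the last block. It suffices to verify the hypotheses of Lemma 1 with $\tau=\lambda\theta$ and $B=O(1)$, since then the distance is $O(\varepsilon\lambda)=O(\sigma\varepsilon M)$.

In case (a), $\mathbb P(G)\ge c_0\theta$. The left side of (3) is $O(\sigma^2\theta^3)$, which is $O(\varepsilon\tau^2)$ because $\theta<2C_1\varepsilon$ and $\lambda\ge\sigma$.

In case (b), we have $\sum_i\mathbf 1_{G_i}\le\mathbf 1_{S(w,6\theta)}+J\mathbf 1_G$. Lemma 2 then gives $\mathbb P(G)\ge2c_0\theta-5\theta/J=c_0\theta$. It remains to prove (3) in this case.

**Step 3: overlaps.** Draw $x$ and two conditionally independent labels $y,y'$. Write $z_1=(x,y)$ and $z_2=(x,y')$. For a node, let $V^i_j$ be the violation set of the $j$-th pair in its $i$-th packing, or the empty set if there is no such pair.

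The near nodes form a deterministic family. At scale $\theta$, after choosing signs, their centers lie within Euclidean distance $\sqrt2\theta$ of $u^*$ and are $\theta/2$-separated. A volume comparison shows that there are at most $7^d$ of them.

Apply Lemma 6 with $D_1=O(D)$ to every near node, all $i\ne i'$, all $j,j'\le K$, and all four choices $(z,z')\in\{z_1,z_2\}^2$. These are $e^{O(D)}$ applications. Taking $r$ to be a large multiple of $D$, with probability $1-e^{-D}$ they all give
$$\mathbb P(z\in V^i_j,\ z'\in V^{i'}_{j'})\lesssim\varepsilon. \tag{10}$$
In particular, (10) holds at the node reached in Step 2.

**Step 4: the noise on $G$.** Let $F_i(z)=K^{-1}\sum_j\mathbf 1\{z\in V^i_j\}$ and $s=\min(|y-y'|/(13\tau),1)$.

Suppose $x\in G_i$ and $s\ge1/K$. By (4), at least $sK/88$ pairs $(b,u)$ of packing $i$ satisfy
$$\lambda|\langle u,x\rangle|\le6\tau s<|y-y'|/2 .$$
For each such pair, $z_1$ or $z_2$ lies in $V(b,u)$. Hence $s\le88(F_i(z_1)+F_i(z_2))$.

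Every point of $G$ lies in two of the $G_i$. Multiplying the two bounds and using (10),
$$\mathbb E[s^2\mathbf 1_G]\le K^{-2}+88^2\sum_{i<i'}\mathbb E\big[(F_i(z_1)+F_i(z_2))(F_{i'}(z_1)+F_{i'}(z_2))\big]\lesssim\varepsilon. \tag{11}$$

Let $\eta,\eta'$ be the noises in $y,y'$. Put $Y=|\eta|\mathbf 1\{|\eta|>M|a|\}$, and define $Y'$ likewise. On $S(u^*,A\theta)$ we have $M|a|\le A\tau$. Treating $s<1$ and $s=1$ separately, and using (2), we get on this slab
$$H_\tau(\eta-\eta')\le C\tau^2s^2+\tau(Y+Y'),\qquad\mathbb E[Y\mid x]\le A\varepsilon\tau .$$
Finally, $H_\tau$ is within a factor of two of the convex Huber function, and $\mathbb E[\eta'\mid x]=0$. Jensen's inequality gives
$$\mathbb E[H_\tau(\eta)\mid x]\le2\,\mathbb E[H_\tau(\eta-\eta')\mid x].$$
Together with (11), these bounds prove (3).

The failure probabilities sum to $0.02+O(1/n)\le0.05$. ∎

### B.4. Proof of Lemma 4

Condition on a pilot $b_0$ satisfying (5), and put $h=\beta^*-b_0$ and $\gamma=1/2-1/q$. Then $\mathbb E|r|^q\lesssim\sigma^q$.

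Apply Lemma 5 with $\xi=r^2$ and $\tau=\sigma^2\varepsilon^{-1/q}$. With probability $0.99$, the empirical and population means of $r^2\mathbf 1_{S(u,t)}$ differ by $O(\sigma^2\varepsilon^\gamma)$, uniformly in $u$. At $u^*$, the population mean is $O(\sigma^2(t^3+\varepsilon))$. Therefore
$$\mathbb E[r^2\mathbf 1_W]\lesssim\sigma^2(t^3+\varepsilon^\gamma).$$

For a unit vector $v\perp\hat u$, the variable $X_v=r\langle v,x\rangle\mathbf 1_W/\mathbb P(W)$ has mean $\langle h,v\rangle$. Also $\mathbb E[r^2\mid x]\lesssim a^2+\langle h,x\rangle^2$, so Gaussian tails give
$$\mathbb E\big[r^2\langle v,x\rangle^2;|\langle v,x\rangle|>t^{-1/4}\big]\lesssim\sigma^2t^3.$$
Splitting at this threshold and using $\mathbb P(W)\asymp t$, we obtain
$$\mathbb EX_v^2\lesssim\sigma^2(t^{1/2}+\varepsilon^\gamma t^{-5/2}).$$

A median of $L$ group means has squared error $O(L\operatorname{Var}(X_v)/N)$ with probability $1-e^{-L/8}$. Since $|\mathcal B|\le3\exp(2C_2\log^2n)$, a union bound gives, with probability $0.99$,
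$$\zeta^2:=\max_{v\in\mathcal B}(\mu_v-\langle h,v\rangle)^2\lesssim\frac{\sigma^2}n(1+\varepsilon^\gamma\log^{12}n)\lesssim\sigma^2\Big(\frac1n+\varepsilon^2\Big).$$
For the last step, if $\varepsilon\le n^{-1/4}$ then $\varepsilon^\gamma\log^{12}n\lesssim1$. Otherwise $\log^{12}n/n\lesssim\varepsilon^2$.

Let $p^*$ be a point on a listed line with $\|p^*-\beta^*\|\le\Delta$. Its objective in Step 5 is at most $\Delta+\zeta$. Hence $|\langle\hat p-p^*,v\rangle|\le2(\Delta+\zeta)$ for every $v\in\mathcal B$. Using the basis for the two lines containing $\hat p$ and $p^*$,
$$\|\Pi(\hat p-p^*)\|\le2\sqrt3\,(\Delta+\zeta).$$
In the remaining direction, Chebyshev's inequality gives $(\mu-\langle h,\hat u\rangle)^2\lesssim\sigma^2/n$ with probability $0.99$. ∎

### B.5. Proof of Theorem 1

Lemmas 3 and 4 give squared error $O(\sigma^2(1/n+\varepsilon^2M(\varepsilon)^2))$ with probability $0.9$. If $d\ge\log n$, then $d/n\le\varepsilon\lesssim d/n$, so $\varepsilon M(\varepsilon)\lesssim(d/n)M(d/n)$. Otherwise $\varepsilon\lesssim(\log n)/n$, and $\varepsilon M(\varepsilon)\lesssim\varepsilon^{1-1/q}\lesssim n^{-1/2}$ because $q>2$. ∎

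### B.6. Proof of Theorem 2

It suffices to treat the two terms of $\mathcal R$ separately.

**The second term.** Put $M_0=M(d/n)$, $p=d/(40n)$ and $s=pM_0/(1-p)$. Since $(d/n)M_0\le1$, we have $s\le1/39$. Let $g=M_0$ with probability $p$, and $g=-s$ otherwise. Then $\mathbb Eg=0$ and $\mathbb E\Psi(|g|)\le1/40+1/39\le1$.

Draw $f^*\sim\mathcal N(0,I_d/(20d))$ and set $\beta^*=sf^*$. The label at $x$ is $(s+M_0)\langle f^*,x\rangle$ with probability $p$, and zero otherwise. Reveal each $g$ to the learner.

With probability at least $0.95$, at most $d/2$ queries receive the first kind of answer. In that case, even with adaptive queries, the posterior of $f^*$ is Gaussian and keeps its prior variance on a subspace of dimension at least $d/2$. Anderson's inequality bounds the posterior probability that $\|\hat\beta-\beta^*\|^2\le cs^2$ by
$$\mathbb P(\chi^2_{\lceil d/2\rceil}\le20cd)\le0.05$$
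for a small absolute $c$.

Also $\mathbb P(\|f^*\|>1)\le0.05$. So some $f^*$ with $\|f^*\|\le1$ has squared error at least $cs^2\ge c(d/n)^2M_0^2/1600$ with probability at least $0.85$.

**The first term.** Let $f^*$ be a fixed unit vector, and let $g$ have density $\cos^2(\pi g/2)$ on $[-1,1]$. Take $\beta^*=bf^*$ with $b\in\{0,1/(4\sqrt n)\}$. The whole interaction can be simulated from $n$ independent copies of $b+g$.

The square roots of the two densities of $b+g$ are at $L^2$ distance at most $(\pi/2)/(4\sqrt n)$. So the product laws are within total variation $\pi/8<1/2$. Under one of the two hypotheses, the error is therefore at least $1/(8\sqrt n)$ with probability at least $1/4$. ∎

### B.7. Proof of Theorem 3

Take $d=\lceil k^{2/\alpha}\rceil$, $\nu=m^{-2}$, and $m$ CLWE samples. Pad each $x_i$ to dimension $d$ with independent Gaussians, and pad $u$ with zeros. Draw $\beta^*\sim\mathcal N(0,I_d)$ and independent random signs $\omega_i$. With $\Phi$ the normal distribution function, define
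$$y_i=\langle\beta^*,x_i\rangle+\eta_i,\qquad\eta_i=\omega_i\Phi^{-1}(\tfrac12+z_i).$$
Run the learner on this pool. Answer "planted" if $\|\hat\beta-\beta^*\|^2<d/(20n)$.

**Null case.** The $\eta_i$ are independent standard Gaussians, independent of the pool. With probability $1-o(1)$, every pool point has $\|x_i\|^2\le2d$. If $X$ is the matrix of labeled points, then at least $d/2$ eigenvalues of $X^\top X$ are at most $4n$.

The posterior of $\beta^*$ is Gaussian with covariance $(I+X^\top X)^{-1}$. By Anderson's inequality, we answer "planted" with probability at most $\mathbb P(\chi^2_{\lceil d/2\rceil}<d/4)+o(1)=o(1)$.

**Planted case.** By convexity of $\Phi^{-1}$ on $[\frac12,1)$, there is $\Lambda=O(\sqrt{\log m})$ such that $|\Phi^{-1}(\frac12+z)|\le\Lambda|z|$ whenever $|z|\le\frac12-m^{-2}$. Put $f^*=2\Lambda\sqrt k\,u$.

The variables $z$ and $\sqrt k\langle u,x\rangle$ have bounded densities. So, except with probability $O(m^{-2})$, a sample satisfies both $|z|\le\frac12-m^{-2}$ and $|e|\le\sqrt k|\langle u,x\rangle|$. Then $|z|\le2\sqrt k|\langle u,x\rangle|$, and hence $|\eta|\le|\langle f^*,x\rangle|$.

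Replace $\eta$ by zero whenever this last inequality fails. The modified noise is symmetric given $x$, so it defines an instance of (1) with $|g|\le1$. Its labels agree with ours on the whole pool with probability $1-O(1/m)$.

With probability $0.9-o(1)$, the squared error is therefore at most $4\Lambda^2k\,d^{1-\alpha}/n=o(d/n)$, and we answer "planted". ∎

### B.8. Proof of Theorem 4

**Error.** If $d\le k$, apply Theorem 1. Otherwise, the labels on $E_j$ follow (1) with parameters $\beta^{(j)}=P_{E_j}\beta^*$ and $P_{E_j}f^*$. Each call to Algorithm 2 has enough samples for Lemma 3, and its value of $\varepsilon$ lies between $d/n$ and $C(d/n)\log^3n$. So, with probability $0.95$, its list contains a point $p^*$ with
$$\|p^*-\beta^{(j)}\|\le\Delta_j:=C\|P_{E_j}f^*\|\,\frac dn\,M(d/n)\log^3n .$$
With probability $0.99$, this holds in a majority of the $T$ repetitions for every $j$.

Given $E_j$, the vector $e_j$ is uniform on the unit sphere of $E_j$ and independent of the lists computed there. For each listed line $\ell$, the set $\ell-\beta^{(j)}$ lies in a two-dimensional subspace. The projection of $e_j$ onto that subspace has norm above $1/2$ with probability $(3/4)^{(k-1)/2}$.

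There are at most $dT\exp(C_2\log^2n)$ lines in total. If the constant in $k$ is large, then with probability $0.99$ every point $p$ on every listed line satisfies
$$\|p-\beta^{(j)}\|\le2\|P_E(p-\beta^{(j)})\|.$$

Let $\zeta=\|\hat\beta_E-P_E\beta^*\|$. In a successful repetition, the chosen point has $\|P_Ep-\hat\beta_E\|\le\Delta_j+\zeta$. Hence $\|p-\beta^{(j)}\|\le2\Delta_j+4\zeta$, and the median $\hat\beta_j$ has error at most the same amount. Summing over coordinates,
$$\|\hat\beta-\beta^*\|^2\lesssim d\zeta^2+\sum_{j>k}\Delta_j^2 .$$
Since $\mathbb E\|P_Ef^*\|^2=\sigma^2k/d$, we have $\mathbb E\zeta^2\lesssim\sigma^2k^2/(dn)$ and $\mathbb E\sum_j\|P_{E_j}f^*\|^2\le(k+1)\sigma^2$. Markov's inequality now gives the stated bound.

**Running time.** In dimension at most $k+1$, the nets have $n^{O(k)}$ points, and the indicators in Algorithms 1 and 3 take $n^{O(k)}$ patterns on the sample. Each search for a net point, surviving pair or minimizer involves $O(k)$ real variables and $n^{O(k)}$ polynomial conditions of bounded degree. Enumerating sign conditions solves it in $n^{\operatorname{poly}(k)}$ operations (Basu et al., 2006, Chapter 13). There are $\exp(\operatorname{polylog}n)$ such searches, and $k=O(\log^2n)$. ∎
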